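# Identifying the latent driver of an open-ended stochastic growth model from body weight distributions at infinitely many dates

Claude

*Autonomous unpublished manuscript*

Running title: Identifiability of a latent growth driver

**Abstract**

In the open-ended fish growth model of Yoshioka et al., growth is driven by a latent Wright-Fisher diffusion, and each sampled fish is weighed only once. We ask whether such data determine the latent dynamics when neither their functional form nor the initial state is known. We consider all diffusions of Wright-Fisher type with smooth coefficients, and all initial laws under which some fish are still growing. We prove that the exact weight distributions on any infinite set of dates bounded away from zero determine the growth rate, the latent drift, the latent diffusion coefficient, and the joint initial law. No finite set of dates does so for the whole class. The proof rests on two spectral results for smooth Sturm-Liouville operators $H$ of Jacobi type on $[0,1]$. First, all eigenvalues of $H+\lambda z$ are branches of one analytic function of $\lambda$, which extends Schäfke's theorem on the Mathieu equation to an infinite-dimensional class. Second, the lowest eigenvalue on any interval of $\lambda$ determines $H$ up to conjugation by a positive function.

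## 1. Introduction

### 1.1 Problem background

Yoshioka et al. [1] optimized the transport of Ayu sweetfish between two habitats. In their model, the logarithm $W$ of the body weight grows at the rate $r(1-Z)$. The latent variable $Z$ is a diffusion on $[0,1]$, and growth ends when it reaches 1. Both their full-information and their partial-information problems require the dynamics and the initial distribution of $Z$.

The data contain no growth paths, because a fish that has been weighed does not return to the river. In [1], a Wright-Fisher form is postulated for $Z$ and fitted to three statistics of one histogram. This leaves a basic question. **Can two different latent drivers, started from suitably chosen hidden initial states, produce the same weight distributions at all dates?**

### 1.2 Mathematical background

Identification of stochastic differential equations (SDEs) from one-time marginals has been studied when the whole state is sampled [2-4]. Marecek et al. [5] treat a drift generated by a hidden linear system. Wang and Jacobs [6] treat parametric hidden dynamics with a known initial density. In our problem, two coefficient functions and a two-dimensional initial law are unknown, and the coordinate carrying the noise is never sampled.

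The problem leads to the lowest eigenvalue of an operator as a function of a coupling constant. Recovering a potential from this function is Hall's geometric spectral inversion [7-8]. The uniqueness results there concern one unknown monotone potential and a known kinetic operator. Here the second-order operator itself is unknown.

We show that the lowest eigenvalue continues analytically to all the others. Schäfke proved this property, called irreducibility, for the Mathieu equation [9]; see also [10]. Djakov and Mityagin [11] proved it for certain tridiagonal matrices. For each parity of the quartic oscillator, it was discovered by Bender and Wu [12] and proved by Eremenko and Gabrielov [13], who also treated several other polynomial families. These proofs use the special form of the equations, and we know of no earlier result that allows arbitrary smooth coefficients.

### 1.3 Objective and contribution

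We answer the question in the negative for the smooth Wright-Fisher-type drivers of **Section 2.1**, assuming that not all fish have stopped growing initially. A set of dates bounded away from zero identifies every such model, including its initial law, **if and only if the set is infinite** (**Propositions 3 and 4**). The dates may be arbitrarily sparse. No genericity, density, or moment assumption is needed. The conclusion fails for Ornstein-Uhlenbeck drivers (**Section 2.6**).

The underlying spectral results are **Propositions 1 and 2**. Several of their tools are classical. Gamma-function quantization conditions appear in [12, 14], and the error control for WKB solutions follows [15]. Summing eigenvalues over a component belongs to Schäfke's scheme [9, 11]. Reading coefficients from trace asymptotics is familiar in semiclassical inverse problems [16]. The new step is a scaling limit, valid for complex parameters and merely smooth coefficients, in which one explicit loop joins each sufficiently high eigenvalue to the next.

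## 2. Mathematical model

### 2.1 Stochastic growth dynamics

A *driver* is a triple $(r,A,a)$ with

$$r>0,\qquad A,a\in C^\infty[0,1],\qquad a>0,\qquad A(0)>0,\qquad A(1)=0. \tag{1}$$

The body weight is $X_t=e^{W_t}$, where

$$\mathrm dW_t=r(1-Z_t)\,\mathrm dt,\qquad \mathrm dZ_t=A(Z_t)\,\mathrm dt+\sqrt{2Z_t(1-Z_t)a(Z_t)}\,\mathrm dB_t \tag{2}$$

and $B$ is a standard Brownian motion. By the Yamada-Watanabe theorem, there is a unique strong solution with $Z_t\in[0,1]$. The state 1 is absorbing. The model proposed in [1] has $A=D(1-z)$ and $a=\sigma^2/2$.

A *model* is a driver together with a law on $\mathbb R\times[0,1]$ for $(W_0,Z_0)$, which is independent of $B$ and satisfies $\mathbb P(Z_0<1)>0$. A tilde marks the quantities of a second model.

The generator of $Z$ is $\mathcal L=z(1-z)a\,\partial_z^2+A\,\partial_z$. To remove the absorbed fish, we use

$$Hg=-\frac{\mathcal L((1-z)g)}{1-z}=-z(1-z)a\,g''-(A-2za)g'+\frac{A}{1-z}\,g. \tag{3}$$

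### 2.2 Eigenvalue problem

An operator is of *Jacobi type* if

$$H=-z(1-z)a\,\partial_z^2-b\,\partial_z+\kappa,\qquad \beta_0:=\frac{b(0)}{a(0)}>0,\qquad \beta_1:=-\frac{b(1)}{a(1)}>0, \tag{4}$$

with real $a,b,\kappa\in C^\infty[0,1]$ and $a>0$. The operator (3) is of this type, with $\beta_1=2$. Set

$$P=\exp\int\frac{b\,\mathrm dz}{z(1-z)a}=z^{\beta_0}(1-z)^{\beta_1}P_*,\qquad m=\frac{P}{z(1-z)a},$$

where $P_*$ is smooth and positive on $[0,1]$. Then $Hg=-m^{-1}(Pg')'+\kappa g$. We realize $H$ in $L^2(m)$ as the Friedrichs extension from $C^\infty[0,1]$. We write $\langle f,g\rangle=\int_0^1fgm\,\mathrm dz$, without complex conjugation.

For $\lambda,E\in\mathbb C$, define a solution of $(H+\lambda z-E)\phi=0$ by

$$\phi_0(0)=1,\qquad \phi_0'(z)=\frac1{P(z)}\int_0^z(\kappa(x)+\lambda x-E)\phi_0(x)m(x)\,\mathrm dx. \tag{5}$$

Since $P(z)^{-1}\int_0^zm$ is bounded near 0, Picard iteration gives a unique solution, entire in $(\lambda,E)$. The substitution $x=tz$ shows that $\phi_0'$ is as smooth as $\phi_0$, so $\phi_0\in C^\infty[0,1)$. Define $\phi_1$ in the same way from $z=1$, and set

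$$F(\lambda,E)=P(\phi_0'\phi_1-\phi_0\phi_1'),\qquad \Sigma=\{(\lambda,E)\in\mathbb C^2:F(\lambda,E)=0\}.$$

The function $F$ is entire and independent of $z$. We call $\Sigma$ the *spectral curve*. Standard perturbation theory [17] is used throughout.

**Lemma 1** *Let $H$ be of Jacobi type.*

*(a) The operator $H+\lambda z$ has compact resolvent, and its eigenvalues are the zeros of $F(\lambda,\cdot)$. Its eigenfunctions are multiples of $\phi_0$ and are smooth on $[0,1]$. An eigenvalue is algebraically simple if $\partial_EF\neq0$ there, which always holds for real $\lambda$.*

*(b) For real $\lambda$, the eigenvalues $E_0(\lambda)<E_1(\lambda)<\cdots$ are real analytic, and the lowest eigenfunction is positive on $[0,1]$. Moreover, $E_n(0)\asymp n^2$ as $n\to\infty$, and*

$$\lim_{\lambda\to+\infty}E_n(\lambda)/\lambda=0,\qquad \lim_{\lambda\to-\infty}E_n(\lambda)/\lambda=1. \tag{6}$$

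*(c) The normalized eigenfunctions $\varphi_n$ of $H$ satisfy $\|\varphi_n\|_\infty\le C(1+n)^C$.*

*(d) For real $f\in C[0,1]$,*

$$\lim_{t\downarrow0}\sqrt{4\pi t}\;\mathrm{Tr}\,e^{-tH-f}=\int_0^1e^{-f}\,\mathrm d\nu,\qquad \mathrm d\nu=\frac{\mathrm dz}{\sqrt{z(1-z)a}}. \tag{7}$$

**(Proof of Lemma 1)**

The classical Jacobi operator, with $a=P_*=1$ and $\kappa=0$, has eigenvalues $n(n+\beta_0+\beta_1-1)$. Min-max comparison with it gives the compact resolvent and $E_n(0)\asymp n^2$. Test functions supported near 0, or near 1, give (6).

Testing the eigenvalue equation against $C^\infty[0,1]$ shows that $P\phi'\to0$ at both ends. The second solution $\phi=\phi_0\int\mathrm dz/(P\phi_0^2)$ has $P\phi'\to1$ at 0, and similarly at 1. Hence the eigenfunctions are exactly the nonzero common multiples of $\phi_0$ and $\phi_1$.

Green's identity gives $\partial_EF=-\langle\phi_0,\phi_1\rangle$. This is nonzero at an eigenvalue when $\lambda$ is real, whereas a Jordan chain would force it to vanish. The lowest eigenfunction has no interior zero by the variational principle, and no zero at an end by (5). This proves (a) and (b).

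For (c), let $\delta=c/(1+|E_n(0)|)$ with $c$ small. By (5), $\varphi_n/\varphi_n(0)\in[1/2,3/2]$ on $[0,\delta]$, and similarly near 1. On $[\delta,1-\delta]$, both $P$ and $m$ are bounded below by a constant times a power of $\delta$. Sobolev's inequality on this interval gives (c).

For (d), apply Dirichlet-Neumann bracketing to a partition on whose intervals $f$ is nearly constant. The interior intervals obey Weyl's law for regular Sturm-Liouville problems. On an end interval of length $\delta$, scaling and comparison with a Jacobi operator bound the $n$-th Neumann eigenvalue below by $cn^2/\delta-C$. Such an interval contributes $O(\sqrt\delta+\sqrt t)$ to the normalized trace. Let $t\downarrow0$ and then refine the partition. □

### 2.3 Irreducibility of the spectral curve

We study $\Sigma$ where $-\lambda$ is large and $E=O(|\lambda|^{1/2})$. Write

$$E=-2\sqrt{a(0)}\,k\eta,\qquad \lambda=E-k^2. \tag{8}$$

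Apply the Liouville transformation

$$s=\int_0^z\frac{\mathrm dx}{\sqrt{(1-x)a(x)}}\in[0,\ell],\qquad y=\omega\phi,\qquad \omega=(zmP)^{1/4}.$$

In this subsection, primes denote derivatives in $s$ or in its rescaling $\rho$. The eigenvalue equation becomes

$$y''=Qy,\qquad Q=-k^2+2k\eta G+V,\qquad G=\sqrt{a(0)}\,\frac{1-z}{z},\qquad V=\frac\kappa z+\frac{\omega''}{\omega}. \tag{9}$$

The Wronskian of $\omega\phi_0$ and $\omega\phi_1$ equals $F$.

Put $\gamma_0=\beta_0/2>0$, $\gamma_1=\beta_1-1/2>-1/2$, and $d(s)=s(\ell-s)/\ell$. The two ends behave as follows.

- Near $s=0$, the function $z=\sqrt{a(0)}\,s+O(s^2)$ is smooth, and $\omega/s^{\gamma_0}$ is smooth and positive. Hence $V=\gamma_0(\gamma_0-1)s^{-2}+O(s^{-1})$.
- Near $s=\ell$, both $z$ and $\omega/(\ell-s)^{\gamma_1}$ are smooth positive functions of $(\ell-s)^2$. Hence $V=\gamma_1(\gamma_1-1)(\ell-s)^{-2}+O(1)$.

In particular, $G-1/s$ and $d^2V$ are smooth on $[0,\ell]$. Set $G_*(s)=\int_0^s(G(x)-1/x)\,\mathrm dx$. For $(u,\eta)\in\mathbb C^2$, let $\Psi_n(u,\eta)$ be the point $(\lambda,E)$ given by (8) with

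$$k\ell=\pi n+u+\tfrac\pi2(\gamma_0+\gamma_1)+\eta\log(2\pi n)+\eta G_*(\ell). \tag{10}$$

**Lemma 2** *There is a constant $c\ne0$ such that, as $n\to\infty$, locally uniformly on $\mathbb C^2$,*

$$c\,(-1)^nn^{\gamma_0+\gamma_1-1}F(\Psi_n(u,\eta))\longrightarrow\Phi(u,\eta):=e^{\pi\eta/2}\left(\frac{e^{iu}}{\Gamma(\gamma_0-i\eta)}-\frac{e^{-iu}}{\Gamma(\gamma_0+i\eta)}\right). \tag{11}$$

**(Proof of Lemma 2)**

It suffices to let $(u,\eta)$ vary along a convergent sequence as $n\to\infty$. We use the same letters for the limit. Choose $K\ge1$ bounding $|\eta|$, and an integer $M\ge2K+1$. All constants below are independent of $n$.

*Step 1: approximate solutions.* Set $R_0^\pm=\pm i$ and $R_1^\pm=\mp i\eta G$. For $j\ge1$, define

$$2R_0^\pm R_{j+1}^\pm=\delta_{j1}V-(R_j^\pm)'-\sum_{l=1}^jR_l^\pm R_{j+1-l}^\pm. \tag{12}$$

By induction, $d^jR_j^\pm$ is smooth on $[0,\ell]$ and polynomial in $\eta$. Put $R_\pm=\sum_{j=0}^Mk^{1-j}R_j^\pm$. Where $|k|d\ge1$, the recursion gives

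$$\epsilon_\pm:=R_\pm'+R_\pm^2-Q=O\big(|k|^2(|k|d)^{-M-1}\big).$$

Define

$$\theta(s)=ks-\eta\log(2ks)-\eta G_*(s),\qquad v_\pm=\exp\Big(\pm i\theta+\int_{\ell/2}^s\sum_{j=2}^Mk^{1-j}R_j^\pm\Big).$$

Then $v_\pm'=R_\pm v_\pm$, and the integral is $O((|k|d)^{-1})$ where $|k|d\ge1$. By (10),

$$\Theta:=\theta(\ell)=\pi n+u+\tfrac\pi2(\gamma_0+\gamma_1)+o(1). \tag{13}$$

Also $\ell\,\mathrm{Im}\,k=\mathrm{Im}\,\eta\,\log|k|+O(1)$ and $(1-s/\ell)\log d=\log s+O(1)$. Therefore

$$\mathrm{Im}\,\theta(s)=-\mathrm{Im}\,\eta\,(1-s/\ell)\log(|k|d)+O(1).$$

Although $\mathrm{Im}\,k$ can be unbounded, we obtain

$$|v_+/v_-|^{\pm1}\le C(|k|d)^{2K}\qquad\text{where }|k|d\ge1. \tag{14}$$

*Step 2: amplitudes.* Where $|k|d$ exceeds a large constant, $|R_+-R_-|\ge|k|$. There we represent a solution of (9) by

$$y=c_+v_++c_-v_-,\qquad y'=c_+v_+'+c_-v_-'.$$

Variation of constants gives

$$c_\pm'=\mp\frac{c_+\epsilon_+v_++c_-\epsilon_-v_-}{(R_+-R_-)v_\pm}.$$

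By (14) and the choice of $M$, the vector $\mathbf c=(c_+,c_-)$ satisfies $|\mathbf c'|\le C|k|(|k|d)^{-2}|\mathbf c|$. For each large fixed $\rho$ and all large $n$, Gronwall's inequality yields

$$|\mathbf c(\ell/2)-\mathbf c(s)|\le C\rho^{-1}|\mathbf c(s)|\qquad\text{at }s=\rho/|k|\text{ and }s=\ell-\rho/|k|, \tag{15}$$

with $C$ independent of $\rho$.

*Step 3: the left end.* Put $\rho=|k|s$, and let $y_0$ be the multiple of $\omega\phi_0$ with $y_0\sim\rho^{\gamma_0}$ at 0. The function $g=y_0/\rho^{\gamma_0}$ satisfies

$$g(0)=1,\qquad g'(\rho)=\rho^{-2\gamma_0}\int_0^\rho x^{2\gamma_0}q(x)g(x)\,\mathrm dx,\qquad q=\frac Q{|k|^2}-\frac{\gamma_0(\gamma_0-1)}{\rho^2}. \tag{16}$$

Since $k/|k|\to1$, we have $\rho q\to-\rho+2\eta$ uniformly for bounded $\rho$. Gronwall's inequality shows that $y_0$ and its $\rho$-derivative converge to $Y$ and $Y'$, where

$$Y=\rho^{\gamma_0}e^{-i\rho}\,{}_1F_1(\gamma_0-i\eta;2\gamma_0;2i\rho)$$

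is the regular solution of the Coulomb equation $Y''=(-1+2\eta/\rho+\gamma_0(\gamma_0-1)/\rho^2)Y$.

This equation has solutions $Y_\pm$ with differentiable asymptotic expansions $e^{\pm i(\rho-\eta\log2\rho)}(1+\sum_{j\ge1}a_j^\pm\rho^{-j})$ as $\rho\to+\infty$. Kummer's connection formula (Sections 13.2 and 13.7 of [18]) states that

$$Y=C_+Y_++C_-Y_-,\qquad C_\pm=\frac{\Gamma(2\gamma_0)\,2^{-\gamma_0}e^{\pi\eta/2}e^{\mp i\pi\gamma_0/2}}{\Gamma(\gamma_0\mp i\eta)}.$$

The leading singular terms of the $R_j^\pm$ at 0 satisfy (12) for the Coulomb equation. Hence, at fixed $\rho$, the function $v_\pm$ and its $\rho$-derivative converge to the corresponding truncated formal solution and its derivative. These limits equal $Y_\pm(1+O(\rho^{-M}))$ and $Y_\pm'(1+O(\rho^{-M}))$.

It follows that the amplitudes of $y_0$ at $s=\rho/|k|$ converge to $C_\pm+O(\rho^{2K-M})$. Applying (15) and letting $\rho\to\infty$, we find that its amplitudes at $\ell/2$ converge to $(C_+,C_-)$.

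*Step 4: the right end.* Put $\rho=|k|(\ell-s)$, and let $y_1$ be the multiple of $\omega\phi_1$ with $y_1\sim\rho^{\gamma_1}$. Equation (16) holds with $\gamma_1>-1/2$ in place of $\gamma_0$, and now $q\to-1$ uniformly for bounded $\rho$. Thus $y_1$ converges to a positive multiple of $\sqrt\rho\,J_{\gamma_1-1/2}(\rho)$. At infinity this limit has leading term $2C_1\cos(\rho-\pi\gamma_1/2)$, with $C_1>0$.

At fixed $\rho$ we have $\theta=\Theta-\rho+o(1)$, and $e^{\pm i\Theta}$ is bounded by (13). The argument of Step 3, applied to $e^{\mp i\Theta}v_\pm$, shows that the amplitudes of $y_1$ at $\ell/2$ are

$$C_1e^{\mp i(\Theta-\pi\gamma_1/2)}+o(1).$$

At $\ell/2$ we also have $v_+'v_--v_+v_-'=2ik(1+o(1))$. Consequently,

$$y_0'y_1-y_0y_1'=2ikC_1\left(C_+e^{i(\Theta-\pi\gamma_1/2)}-C_-e^{-i(\Theta-\pi\gamma_1/2)}+o(1)\right).$$

The left side is a fixed nonzero multiple of $|k|^{\gamma_0+\gamma_1}F$. Using (13) and $k\sim\pi n/\ell$ gives (11). □

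We recall two facts on analytic curves [19]. The irreducible components are the closures of the connected components of the regular part. An entire function either vanishes on an irreducible curve or has a discrete zero set on it.

**Proposition 1** *The spectral curve of every operator of Jacobi type is irreducible.*

**(Proof of Proposition 1)**

By **Lemma 1**, each real branch $\{(\lambda,E_j(\lambda)):\lambda\in\mathbb R\}$ consists of regular points. It therefore lies in exactly one component.

*Step 1: all high branches lie in one component.* We have $\Phi(u,0)=2i\sin u/\Gamma(\gamma_0)$. For large $n$, **Lemma 2** shows that $F(\Psi_n(\cdot,0))$ has exactly one zero in $|u|\le2$. Call its image $x_n\in\Sigma$.

Consider

$$S(\eta)=\frac{\Gamma(\gamma_0-i\eta)}{\Gamma(\gamma_0+i\eta)}. \tag{17}$$

Its zeros $i(\gamma_0+j)$ and poles $-i(\gamma_0+j)$, $j\ge0$, are simple. Choose a loop $\eta(t)$, $0\le t\le1$, based at 0 and avoiding these points, that winds once around $i\gamma_0$ and around none of the others. The continuous function $u(t)=(2i)^{-1}\log S(\eta(t))$ then runs from 0 to $\pi$. The zeros of $\Phi(\cdot,\eta(t))$ are simple and form the set $u(t)+\pi\mathbb Z$.

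By Rouché's theorem, for large $n$ and all $t$, the function $F(\Psi_n(\cdot,\eta(t)))$ has exactly one zero in $|u-u(t)|\le2$. This zero is simple and continuous in $t$. Its image is a path in $\Sigma$ along which $\mathrm dF\ne0$. Since $\Psi_n(u+\pi,0)=\Psi_{n+1}(u,0)$, the path joins $x_n$ to $x_{n+1}$. Hence all $x_n$ with large $n$ lie in one component $\Sigma_0$.

For large $j$, (6) and the bound $E_j(\lambda)\ge E_j(0)-|\lambda|$ show that $E_j$ vanishes at some $\lambda\le-E_j(0)$. The point $(\lambda,0)$ equals $\Psi_n(u,0)$ with $n$ large and $|u|\le\pi/2$, so it is $x_n$. Thus $\Sigma_0$ contains all but finitely many real branches.

*Step 2: there is no other component.* Suppose that $\Sigma'\ne\Sigma_0$ is a component. Let $I$ be the finite set of indices of its real branches. Every point of $\Sigma$ satisfies

$$\mathrm{dist}(E,\mathrm{spec}\,H)\le|\lambda|. \tag{18}$$

Fix $R>0$. Since $E_n(0)\asymp n^2$, the spectrum of $H$ has infinitely many gaps longer than $2R$. Let $L$ be the midpoint of one of them. By (18), the part of $\Sigma'$ in $\{|\lambda|<R,\ \mathrm{Re}\,E<L\}$ projects properly to the disc $|\lambda|<R$. It is therefore empty or a finite branched covering. The fiber over 0 is unramified, so the degree is $|I|$ for all large $L$.

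As $R$ is arbitrary, $I$ is nonempty and $\Sigma'$ is an $|I|$-sheeted branched covering of $\mathbb C$. The sum of $E$ over its sheets is entire. By (18), its imaginary part is $O(|\lambda|)$, so the sum is affine. On the real axis it equals $\sum_{j\in I}E_j(\lambda)$, whose asymptotic slopes are 0 and $|I|$ by (6). This is a contradiction. □

**Remark 1** Let $q,v$ be real, smooth, even, and $2\pi$-periodic, with $v'>0$ on $(0,\pi)$ and $v''(0)v''(\pi)\ne0$. In the variable $z=(v-v(0))/(v(\pi)-v(0))$, the Neumann operator $-\partial_x^2+q$ on $(0,\pi)$ is of Jacobi type with $\beta_0=\beta_1=1/2$. A Dirichlet end corresponds to the exponent $3/2$ after conjugation by $\sqrt z$ or $\sqrt{1-z}$. Thus $-\partial_x^2+q+\lambda v$ has an irreducible spectral curve for each of the four boundary conditions. The Mathieu equation is the case $q=0$, $v=-\cos x$.

### 2.4 Recovery of the driver from one eigenvalue

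**Proposition 2** *Let $H$ and $\tilde H$ be of Jacobi type. If $E_0=\tilde E_0$ on a nonempty open real interval, then $H=\psi\tilde H\psi^{-1}$ for some positive $\psi\in C^\infty[0,1]$.*

**(Proof of Proposition 2)**

The two spectral curves share an arc, so they coincide by **Proposition 1**. Hence $E_n=\tilde E_n$ for all $n$. Taking $\lambda=\vartheta/t$ gives

$$\mathrm{Tr}\,e^{-tH-\vartheta z}=\mathrm{Tr}\,e^{-t\tilde H-\vartheta z},\qquad t>0,\quad\vartheta\in\mathbb R. \tag{19}$$

By (7), the measures $\nu$ and $\tilde\nu$ have the same Laplace transform. Thus $a=\tilde a$.

The quantities $\ell$ and $G_*$ depend only on $a$. Therefore $\tilde\Psi_n(u,\eta)=\Psi_n(u+u_*,\eta)$ for a constant $u_*$. For each real $\eta$, **Lemma 2** and Hurwitz's theorem show that $\tilde\Phi(\cdot,\eta)$ and $\Phi(\cdot+u_*,\eta)$ have the same zeros. This means that $\tilde S=e^{-2iu_*}S$. Comparing the zeros of (17) gives $\beta_0=\tilde\beta_0$. The reflection $z\mapsto1-z$ preserves the Jacobi type and the equality of the curves, so also $\beta_1=\tilde\beta_1$.

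Now $\psi=(\tilde m/m)^{1/2}$ is smooth and positive on $[0,1]$. Multiplication by $\psi$ is unitary from $L^2(\tilde m)$ to $L^2(m)$ and preserves $C^\infty[0,1]$. Since $2z(1-z)a\,\psi'/\psi=\tilde b-b$, we obtain

$$\psi\tilde H\psi^{-1}=H+q,\qquad q\in C^\infty[0,1].$$

Fix $\vartheta$ and put $T_t(\varepsilon)=\sqrt{4\pi t}\,\mathrm{Tr}\,e^{-tH-\vartheta z-\varepsilon q}$. This function is convex in $\varepsilon$ by Peierls' inequality. By (19), $T_t(0)=T_t(t)$. Hence $T_t(\varepsilon)\ge T_t(0)$ for $\varepsilon\notin(0,t)$.

Letting $t\downarrow0$, we see from (7) that $\varepsilon=0$ minimizes $\int e^{-\vartheta z-\varepsilon q}\,\mathrm d\nu$. Therefore $\int qe^{-\vartheta z}\,\mathrm d\nu=0$ for all $\vartheta$, and $q=0$. □

From now on, $H$ is the operator (3) of a driver. Set

$$H_\lambda=H-\lambda(1-z),\qquad \zeta(\lambda)=E_0(\lambda)-\lambda.$$

For real $\lambda$, the number $\zeta(\lambda)$ is the lowest eigenvalue of $H_\lambda$.

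**Lemma 3** *We have $\zeta(0)>0$. If $\zeta(rp)=\tilde\zeta(\tilde rp)$ on a set of real $p$ with a finite accumulation point, then $(r,A,a)=(\tilde r,\tilde A,\tilde a)$.*

**(Proof of Lemma 3)**

Put $\hat P=P/(1-z)^2$. Then $\hat P(0)=0$ and $\mathcal Lf=z(1-z)a\,\hat P^{-1}(\hat Pf')'$. The function $f=(1-z)\varphi_0$ satisfies $\mathcal Lf=-\zeta(0)f$. If $\zeta(0)\le0$, then $\hat Pf'\ge0$, which contradicts $f(0)>0=f(1)$.

By analyticity, the assumed equality holds for all real $p$. By (6), $\zeta(rp)/p\to-r$ as $p\to+\infty$. Hence $r=\tilde r$ and $E_0=\tilde E_0$. **Proposition 2** and (3) give $\mathcal L=\psi\tilde{\mathcal L}\psi^{-1}$ as differential expressions, so $\mathcal L\psi=0$. Then $\hat P\psi'$ is constant and vanishes at 0. Thus $\psi$ is constant and $\mathcal L=\tilde{\mathcal L}$. □

### 2.5 Identification from weight distributions

#### 2.5.1 Infinitely many dates

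Write $\chi_t(\xi)=\mathbb E[e^{i\xi W_t}]$ for real $\xi$. The next lemma links these observable functions to the eigenvalue problem.

**Lemma 4** *Fix $t_0>0$. There is a continuous map $\xi\mapsto f_\xi\in L^2(m)$, with $\langle f_0,\varphi_0\rangle>0$, such that*

$$\mathbb E[(1-Z_t)g(Z_t)e^{i\xi W_t}]=\langle f_\xi,e^{-(t-t_0)H_{ir\xi}}g\rangle \tag{20}$$

*for $t\ge t_0$ and bounded Borel $g$. The limit $\chi_\infty=\lim_{t\to\infty}\chi_t$ exists, and*

$$\chi_\infty(\xi)-\chi_t(\xi)=ir\xi\,\langle f_\xi,e^{-(t-t_0)H_{ir\xi}}H_{ir\xi}^{-1}1\rangle,\qquad t\ge t_0. \tag{21}$$

*In particular, $\chi_t(\xi)$ is real analytic in $t>0$.*

**(Proof of Lemma 4)**

If $H_\lambda\varphi=\zeta_*\varphi$, Itô's formula shows that

$$e^{\zeta_*t+\lambda(W_t-W_0)/r}(1-Z_t)\varphi(Z_t)\quad\text{is a martingale.} \tag{22}$$

A smooth $g$ lies in the domain of every power of $H$, so its eigenfunction expansion converges uniformly by **Lemma 1**. Applying (22) with $\lambda=0$ gives

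$$\mathbb E[(1-Z_t)g(Z_t)]=\Big\langle\sum_ne^{-tE_n(0)}\,\mathbb E[(1-Z_0)\varphi_n(Z_0)]\,\varphi_n,\ g\Big\rangle.$$

For $t>0$, the series converges uniformly. Both sides are integrals of $g$ against finite measures, so the identity extends to bounded Borel $g$. In particular, $\mathbb E_z[(1-Z_t)g(Z_t)]=(1-z)e^{-tH}g(z)$, where $\mathbb E_z$ refers to $Z_0=z$.

Let $f_0$ be the sum of the series at $t_0$. Then $\langle f_0,\varphi_0\rangle>0$ because $\mathbb P(Z_0<1)>0$. Put

$$f_\xi(z)=f_0(z)\,\mathbb E[e^{i\xi W_{t_0}}\mid Z_{t_0}=z].$$

This is continuous in $L^2(m)$ by dominated convergence. Expand $\exp(ir\xi\int_{t_0}^t(1-Z_s)\,\mathrm ds)$ in its power series. The Markov property turns this into the Dyson series for the right side of (20).

Finally, $\partial_t\chi_t=ir\xi\,\mathbb E[(1-Z_t)e^{i\xi W_t}]$. The semigroup $e^{-tH_{ir\xi}}$ is holomorphic and has norm at most $e^{-t\zeta(0)}$, with $\zeta(0)>0$. Integration gives (21). □

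**Proposition 3** *Let $\mathcal T\subset(0,\infty)$ be infinite, with $\inf\mathcal T>0$. If two models of Section 2.1 give the same law of $W_t$ for every $t\in\mathcal T$, then they have the same driver and the same law of $(W_0,Z_0)$.*

**(Proof of Proposition 3)**

If $\mathcal T$ is bounded, analyticity gives $\chi_t=\tilde\chi_t$ for all $t>0$. In either case, equality holds along a sequence with $t_{j+1}\ge t_j+1$. Hence $\chi_\infty=\tilde\chi_\infty$. Fix any $t_0>0$, and discard finitely many terms so that $t_1>t_0$.

*Step 1: the driver.* The simple eigenvalue $\zeta(\lambda)$ and its spectral projection are holomorphic near $\lambda=0$. The rest of the spectrum stays a fixed distance to the right. Thus (21) gives, uniformly for $0<|\xi|\le\delta$,

$$\frac{\chi_\infty(\xi)-\chi_t(\xi)}{i\xi}=e^{-t\zeta(ir\xi)}\big(h(\xi)+o(1)\big),\qquad t\to\infty.$$

Here $h$ is continuous on $[-\delta,\delta]$, and $h(0)>0$ by **Lemma 4**. Shrink $\delta$ so that $h/\tilde h$ is finite and has positive real part.

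Put $\Delta(\xi)=\zeta(ir\xi)-\tilde\zeta(i\tilde r\xi)$. Then $e^{t_j\Delta}\to h/\tilde h$ uniformly on $[-\delta,\delta]$. Since $\Delta$ is continuous and $\Delta(0)$ is real, $t_j\Delta$ is the principal logarithm of $e^{t_j\Delta}$ for large $j$. It is therefore bounded, which forces $\Delta=0$. By the identity theorem and **Lemma 3**, the drivers coincide.

*Step 2: the spectrum for almost every frequency.* By **Proposition 1**, the set $\Sigma^\circ=\Sigma\cap\{\partial_EF\ne0\}$ has discrete complement in $\Sigma$. It is a connected Riemann surface with local coordinate $\lambda$. On it, the spectral projection

$$\Pi g=\langle g,\phi_0\rangle\phi_0/\langle\phi_0,\phi_0\rangle$$

is holomorphic. The function $\langle1,\Pi1\rangle$ is positive at $(0,E_0(0))$, so it has only countably many zeros. Hence, for all but countably many $\xi$:

(i) every eigenvalue of $H_{ir\xi}$ is simple, and its eigenfunction $\phi$ satisfies $\langle1,\phi\rangle\ne0$.

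Since $t_{j+1}-t_j\ge1$, Weyl's metric theorem (Chapter 1, Section 4 of [20]) gives $N^{-1}\sum_{j=1}^Ne^{ixt_j}\to0$ for all real $x$ outside a null set $\mathcal N$. We claim that, for almost every $\xi$:

(ii) no two distinct eigenvalues of $H_{ir\xi}$ differ by an element of $i\mathcal N$.

Cover $\Sigma^\circ$ by countably many holomorphic graphs over discs, and consider the difference of two of these functions. A nonconstant difference is locally bi-Lipschitz off a discrete set. It thus takes values in $i\mathcal N$ at $\lambda=ir\xi$ only for a null set of $\xi$.

If the difference is a constant $c\ne0$, then $F(\lambda,E+c)$ vanishes on an open part of $\Sigma$, and hence on all of $\Sigma$. In that case $E_0(0)+c\in\mathrm{spec}\,H$, so $c$ is real and does not belong to $i\mathcal N$. This proves (ii).

*Step 3: the initial law.* Fix $\xi\ne0$ satisfying (i) and (ii), and suppose that $f=f_\xi-\tilde f_\xi\ne0$. Keldysh's theorem (Chapter V of [21]) states that a bounded perturbation of a positive self-adjoint operator with trace-class inverse has a complete system of root vectors. By (i), some eigenfunction $\phi$ of $H_{ir\xi}$ therefore satisfies $\langle f,\phi\rangle\ne0$.

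Each left half-plane contains only finitely many eigenvalues. Among those with $\langle f,\phi\rangle\ne0$, let $\zeta_1,\dots,\zeta_L$ be the ones with the smallest real part. Subtract (21) for the two models and use the spectral decomposition of the compact semigroup. This gives

$$0=c_1+\sum_{l=2}^Lc_le^{t_j(\zeta_1-\zeta_l)}+o(1),\qquad j\to\infty,$$

where $c_1\ne0$ by (i). Averaging over $j$ and using (ii) gives $c_1=0$, a contradiction.

Thus $f_\xi=\tilde f_\xi$ for almost every $\xi$, and by continuity for all $\xi$. By (20), the laws of $(W_{t_0},Z_{t_0})$ agree on $\mathbb R\times[0,1)$. By (21), $\chi_{t_0}=\tilde\chi_{t_0}$, so they also agree on $\mathbb R\times\{1\}$. Letting $t_0\downarrow0$ completes the proof. □

#### 2.5.2 Finitely many dates

Infinitely many dates are necessary, even for drivers arbitrarily close to that of [1].

**Proposition 4** *Let $A=(1-z)(D+\varepsilon z)$ and $a=\sigma^2/2$, with $r,D,\sigma>0$ and $\varepsilon\ne0$. Let $0<t_1<\dots<t_n$. For every $\vartheta$ sufficiently close to 1, the drivers $(r,A,a)$ and $(\vartheta r,\vartheta A,\vartheta a)$ belong to models with the same weight distributions at $0,t_1,\dots,t_n$.*

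**(Proof of Proposition 4)**

The polynomial $\mathcal L^k(1-z)$ has degree exactly $k+1$. Hence no nonzero polynomial in $H$ annihilates 1, and $\langle1,\varphi_k\rangle\ne0$ for infinitely many $k$.

Put $I_t=\int_0^t(1-Z_s)\,\mathrm ds$, so that $\mathbb E_z[I_t]=(1-z)H^{-1}(1-e^{-tH})1$. A relation $\sum_jc_j\mathbb E_z[I_{t_j}]\equiv0$ would give infinitely many real zeros $E$ of $\sum_jc_j(1-e^{-t_jE})$, forcing all $c_j=0$. We can therefore choose $z_1,\dots,z_n<1$ such that the matrix $(\mathbb E_{z_l}[I_{t_j}])_{j,l}$ is invertible.

The second driver is the first one run at speed $\vartheta$. Define

$$U_\vartheta(\xi)_{jl}=\frac{\mathbb E_{z_l}[e^{ir\xi I_{\vartheta t_j}}]-1}{ir\xi}.$$

This matrix extends smoothly to $\xi=0$, and all its $\xi$-derivatives are continuous in $(\vartheta,\xi)$. For some $\delta>0$, it is invertible when $|\xi|\le2\delta$ and $|\vartheta-1|\le\delta$. Also $U_\vartheta(-\xi)=\overline{U_\vartheta(\xi)}$.

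Let $h(w)$ be the probability density proportional to

$$\frac{\sin^2x}{x^2}+\frac{\cos^2x}{(x-\pi/2)^2},\qquad x=\delta w/2.$$

Then $h\asymp(1+w^2)^{-1}$, and $\hat h(\xi)=\int e^{i\xi w}h\,\mathrm dw$ is supported in $[-\delta,\delta]$. Take an even smooth cutoff $\Xi$, supported in $(-2\delta,2\delta)$ and equal to 1 on $[-\delta,\delta]$. With $\mathbf 1=(1,\dots,1)^\top$, define $g_1,\dots,g_n$ by

$$(\hat g_l)_l=\Xi\,(U_\vartheta^{-1}U_1\mathbf 1-\mathbf 1).$$

The $g_l$ are real and tend to 0 in the Schwartz space as $\vartheta\to1$. Hence $(h*g_l)/h\to0$ uniformly. For $\vartheta$ near 1, the functions $h_l=h+h*g_l$ and $h_0=h-\sum_{l=1}^nh*g_l$ are positive.

With $z_0=1$, take the initial laws

$$\frac1{n+1}\sum_{l=0}^nh\,\mathrm dw\otimes\delta_{z_l}\qquad\text{and}\qquad\frac1{n+1}\sum_{l=0}^nh_l\,\mathrm dw\otimes\delta_{z_l}.$$

Under both, $W_0$ has density $h$. Finally,

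$$\tilde\chi_{t_j}=\hat h+\frac{ir\xi}{n+1}\sum_{l=1}^n(U_\vartheta)_{jl}\hat h_l=\hat h+\frac{ir\xi}{n+1}\,\hat h\,(U_1\mathbf 1)_j=\chi_{t_j}.$$

□

### 2.6 Remarks on the identification problem

**Proposition 3** can fail when the latent variable is unbounded. For $\vartheta\ge1/2$, consider

$$\mathrm dW_t=V_t\,\mathrm dt,\qquad \mathrm dV_t=-\vartheta V_t\,\mathrm dt+\vartheta\,\mathrm dB_t.$$

Let $(W_0,V_0)$ be centered Gaussian with $\mathrm{Var}\,W_0=1$, $\mathrm{Cov}(W_0,V_0)=1/2$, and $\mathrm{Var}\,V_0=\vartheta/2$. The last two quantities stay constant in time, so $W_t\sim N(0,1+t)$ for every $\vartheta$.

Here the spectral curve splits into the parabolas $E=n\vartheta-\lambda^2/2$, and the initial law hides all but the lowest. **Proposition 1** rules out this mechanism for the drivers (1).

The earlier growth model reviewed in [1] has the noise coefficient $\sigma z(1-z)$. It lies outside the class (1), and we make no claim about it.

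## 3. Application

### 3.1 Growth exponents of the moments

The calibration in [1] uses moments. Their long-time growth rates already contain the whole driver.

**Proposition 5** *Consider models in which $X_0$ has finite moments of all positive orders. For $p>0$,*

$$\Lambda(p):=\lim_{t\to\infty}t^{-1}\log\mathbb E[X_t^p]=\max\{0,-\zeta(rp)\}.$$

*There is a unique $p_*>0$ with $\zeta(rp_*)=0$. The moment $\mathbb E[X_t^p]$ stays bounded for $p<p_*$ and grows exponentially for $p>p_*$. If two such models satisfy $\Lambda=\tilde\Lambda>0$ on a nonempty open interval, they have the same driver.*

**(Proof of Proposition 5)**

Apply (22) to the lowest eigenfunction of $H_{rp}$, which is bounded above and below by positive constants. We obtain

$$\frac{\mathrm d}{\mathrm dt}\mathbb E[X_t^p]=rp\,\mathbb E[(1-Z_t)X_t^p]\asymp e^{-t\zeta(rp)}.$$

The function $p\mapsto\zeta(rp)$ is concave by the variational principle. It is positive at 0 and tends to $-\infty$ as $p\to+\infty$, so it has exactly one positive zero. Integration in $t$ and **Lemma 3** give the remaining claims. □

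### 3.2 The fitted model and the transport problem

Let $A=D(1-z)$ and $a=\sigma^2/2$. With $f=(1-z)\varphi$, the equation $H_\lambda\varphi=0$ becomes

$$\tfrac12\sigma^2zf''+Df'+\lambda f=0,\qquad f(1)=0.$$

Its solution regular at 0 is $z^{-\alpha/2}J_\alpha(\sqrt{8\lambda z}/\sigma)$, where $\alpha=2D/\sigma^2-1$. Positivity selects the first positive zero $j_{\alpha,1}$ of $J_\alpha$, so

$$p_*=\frac{\sigma^2j_{\alpha,1}^2}{8r}.$$

The values fitted for 2019 in [1] are $r=0.051$, $D=0.019$, and $\sigma=0.051$, which give $13<\alpha<14$. The zero $j_{\alpha,1}$ increases with $\alpha$, with $j_{13,1}\approx17.80$ and $j_{14,1}\approx18.90$. Hence $2<p_*<2.3$. In this fitted model, the mean and variance of the weight converge as $t\to\infty$, but the skewness diverges exponentially.

The mortality in [1] does not depend on the state, so it does not change the normalized weight distributions. Suppose that these distributions are known, on dates as in **Proposition 3**, for an undisturbed growing population in each habitat. They then determine both drivers and both joint initial laws. Given the abundances, mortalities, and management data, the full-information and partial-information objective functions on the untruncated weight axis are determined as well.

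## 4. Conclusion

For smooth drivers of Wright-Fisher type and populations that are still growing, the weight distributions on any infinite set of dates bounded away from zero determine the latent SDE and the hidden initial law. Finitely many dates do not suffice for the whole class. The reason for the positive result is that the slowest mode is always visible in the data, and its eigenvalue continues analytically to every other eigenvalue.

These are uniqueness results for exact distributions, and they give no error bounds for finite samples. Stability under sampling noise remains open. So does nonparametric identification from finitely many dates when all fish are released in the same state.

## References

[1] H. Yoshioka, T. Tanaka, F. Aranishi, M. Tsujimura, Y. Yoshioka. Impulsive fishery resource transporting strategies based on an open-ended stochastic growth model having a latent variable. arXiv:2103.07032.

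[2] V. Guan et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

[3] V. Guan et al. Gradient-flow SDEs have unique transient population dynamics. arXiv:2505.21770.

[4] On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.

[5] J. Marecek, E. Biffis, A. Langbridge, R. Shorten. Identifying the predictable drift of a semimartingale from marginal laws. arXiv:2609.33372.

[6] Q. Wang, G. Jacobs. Inferring hidden dynamics from marginal observations along Liouville characteristics. arXiv:2608.06190.

[7] R. L. Hall. Geometric spectral inversion. J. Phys. A 28 (1995), 1771.

[8] R. L. Hall, W. Lucha. Geometric spectral inversion for singular potentials. arXiv:1111.1159.

[9] J. Meixner, F. W. Schäfke, G. Wolf. *Mathieu Functions and Spheroidal Functions and Their Mathematical Foundations.* Lecture Notes in Math. 837, Springer, 1980.

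[10] H. Volkmer. On Riemann surfaces of analytic eigenvalue functions. Complex Variables 49 (2004), 169-182.

[11] P. Djakov, B. Mityagin. Trace formula and spectral Riemann surfaces for a class of tri-diagonal matrices. J. Approx. Theory 139 (2006), 293-326.

[12] C. Bender, T. Wu. Anharmonic oscillator. Phys. Rev. 184 (1969), 1231-1260.

[13] A. Eremenko, A. Gabrielov. Analytic continuation of eigenvalues of a quartic oscillator. Comm. Math. Phys. 287 (2009), 431-457; and Irreducibility of some spectral determinants, arXiv:0904.1714.

[14] Y. Colin de Verdière, B. Parisse. Équilibre instable en régime semi-classique II: conditions de Bohr-Sommerfeld. Ann. Inst. H. Poincaré Phys. Théor. 61 (1994).

[15] F. W. J. Olver. *Asymptotics and Special Functions.* Academic Press, 1974.

[16] V. Guillemin, Z. Wang. Semiclassical spectral invariants for Schrödinger operators. J. Differential Geom. 91 (2012).

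[17] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1976.

[18] *NIST Digital Library of Mathematical Functions.*

[19] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

[20] L. Kuipers, H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, 1974.

[21] I. C. Gohberg, M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators.* American Mathematical Society, 1969.
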